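# SET-CONSTRAINED SOLVABILITY VIA MODULI OF CONVEXITY: A NONLINEAR MAUREY–PISIER THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Banach space $X$, let $q(X)$ be the infimum of the power types of the moduli of convexity of its equivalent norms. We prove that every separable Banach space $Y$ with $q(Y)<q(X)$ is a Lipschitz quotient of a closed subset of an ultrapower of $X$. For $q(Y)>q(X)$ this is known to be impossible; the case of equal finite indices is left open. The proof rests on a lower bound for the weak Szlenk index of the ultrapower. It also shows that, in every infinite dimensional $X$, the least distortion of the binary tree of depth $n$ is $(\log n)^{1/q(X)+o(1)}$.

**0. Introduction.** Let $X,Y$ be real Banach spaces, $M$ a nonempty closed subset of $X$, and $T:M\to Y$ a Lipschitz map. We study the set-constrained equation

$$(E_y)\qquad Tx=y,\quad x\in M.$$

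Call the system $(M,T)$ *regular* when, for some $\gamma>0$,

(0D1) for all $x\in M$ and $y\in Y$, $(E_y)$ has a solution $x'$ with $\|x'-x\|\le\gamma\|Tx-y\|$.

In other words, $T$ is a *Lipschitz quotient map* of $M$ onto $Y$. Write $Y\preceq X$ when such a system exists.

Turinici [18, Theorem 3.1] derives this estimate from a one-step improvement of the residual, and raises the question of the setting in which such a step is available. His answer, for finite dimensional $Y$, is linear: a derivative of $T$ should map the Clarke tangent cone of $M$ onto $Y$. We ask for which pairs $(X,Y)$ regular systems exist at all.

Without a constraint, linear structure is unavoidable. If $M=X$ is superreflexive, then $Y$ is isomorphic to a linear quotient of an ultrapower of $X$, by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1]. With a constraint, the answer turns out to depend on a single number, apart from a borderline case. For $2\le r<\infty$, a space is *$r$-convex* if some equivalent norm satisfies, with some $\kappa>0$,

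(0D2) $\displaystyle\Big\|\frac{a+b}2\Big\|^r+\kappa\Big\|\frac{a-b}2\Big\|^r\le\frac{\|a\|^r+\|b\|^r}2$ for all $a,b$.

Put

(0D3) $q(X)=\inf\{r;\ X\text{ is }r\text{-convex}\}\in[2,\infty]$.

This index is finite exactly when $X$ is superreflexive [16]. Fix a free ultrafilter $\mathcal U$ on the positive integers, and let $X_{\mathcal U}$ be the corresponding ultrapower. Mendel and Naor [13] showed that $Y\preceq X_{\mathcal U}$ forces $q(Y)\le q(X)$. We prove the converse for strict inequality:

(0.1) if $Y$ is separable and $q(Y)<q(X)$, then $Y\preceq X_{\mathcal U}$.

Nothing else is assumed about $X$. For finite dimensional subspaces of $Y$ and almost solutions of $(E_y)$, the constraint set can be placed in $X$ itself.

Statement (0.1) should be compared with the Maurey–Pisier theorem [12]. For infinite dimensional $X$, that theorem identifies the cotype index with the supremum of those $p$ for which $\ell_p$ embeds linearly in $X_{\mathcal U}$. The index $q(X)$ has no such description: by examples of Pisier (see [17, ch. 12]), it may exceed the cotype index even in superreflexive spaces. By (0.1), the description becomes correct for $q(X)$ once linear embeddings are replaced by regular systems.

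The proof has two ingredients:

a) a *linear* one, which finds in $X_{\mathcal U}$ weakly null trees of the height predicted by $q(X)$;

b) a *metric* one, which uses these trees to lift paths of $Y$ without knowledge of their future.

Section 1 reduces regularity to such a lifting. Ingredient a) occupies Section 2, and b) is developed in Sections 3 and 4. The main result is in Section 5. Section 6 determines the exponent in Bourgain's theorem on binary trees [3] for every infinite dimensional Banach space.

**1. A solvability criterion.** We write $B_Z$ for the closed unit ball of a Banach space $Z$, and $c_Z(A)$ for the infimum of the distortions of bi-Lipschitz embeddings of a metric space $A$ into $Z$. For separable $A$, the number $c_{X_{\mathcal U}}(A)$ is the supremum of $c_X(F)$ over the finite sets $F\subseteq A$.

*Dyadic intervals* are the sets $Q=[i2^j,(i+1)2^j)$ with integer $i,j$. The length of $Q$ is $|Q|$, and its right endpoint is $e(Q)$. Its left and right neighbours of the same length are $Q^-$ and $Q^+$.

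Let $Y$ be separable, and fix a countable dense set $D\subseteq B_Y$ containing $0$. A *control* is a function $v:\mathbb R\to D$ which vanishes outside a bounded part of $[0,\infty)$ and is constant on each dyadic interval of some fixed length. There are countably many controls. Put

(1D1) $\displaystyle\xi_v(t)=\int_0^tv(s)\,ds,\qquad\tau(v,w)=\inf\{s;\ v(s)\ne w(s)\}.$

Thus $v=w$ on $(-\infty,t)$ if and only if $t\le\tau(v,w)$.

A *lift* of $Y$ in $Z$, with constant $L\geq 1$, is a family of curves $\zeta_v:[0,\infty)\to Z$ such that, for all controls $v,w$ and all $s,t\ge0$,

(1H1) $\|\zeta_v(t)-\zeta_v(s)\|\le L|t-s|$, and $\zeta_v(t)=\zeta_w(t)$ if $t\le\tau(v,w)$;

(1H2) $|t-s|\le L\|\zeta_v(t)-\zeta_w(s)\|$;

(1H3) $\|\xi_v(t)-\xi_w(t)\|\le L\|\zeta_v(t)-\zeta_w(t)\|$.

**Proposition 1.1.** *If $Y$ has a lift in $Z$, then $Y\preceq Z$.*

**Proof.** The three conditions give

(1.1) $\|\xi_v(t)-\xi_w(s)\|\le L\|\zeta_v(t)-\zeta_w(t)\|+|t-s|\le(L^3+2L)\|\zeta_v(t)-\zeta_w(s)\|.$

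Let $M_0$ consist of the points $\zeta_v(t)$ with $t$ a dyadic rational. By (1.1), the formula $T\zeta_v(t)=\xi_v(t)$ defines a Lipschitz map on $M_0$. Extend it to the closure $M$ of $M_0$.

Let $x\in M$, $y\in Y$ and $\rho=\|Tx-y\|>0$. Take $x_0=\zeta_v(t)\in M_0$ with $\|x-x_0\|\le\rho$ and $\|Tx-Tx_0\|\le\rho/2$. Choose a dyadic rational $h\in[3\rho/2,2\rho]$, and then $a\in D$ with $\|Tx_0+ha-y\|\le\rho/2$. Let $w$ equal $v$ before $t$, equal $a$ on $[t,t+h)$, and vanish afterwards. The point $x'=\zeta_w(t+h)$ satisfies

(1.2) $\|Tx'-y\|\le\tfrac12\|Tx-y\|,\qquad\|x'-x\|\le(2L+1)\|Tx-y\|.$

Iteration gives (0D1) with $\gamma=4L+2$. **q.e.d.**

Relation (1.2) is the hypothesis of [18, Theorem 3.1] for $T-y$, with unit step. The use of a tree of paths as the domain of a quotient map comes from Johnson, Lindenstrauss, Preiss and Schechtman [6]. Combined with Bourgain's theorem, it already settles the non-superreflexive case.

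**Proposition 1.2.** *If $q(X)=\infty$, every separable $Y$ has a lift in $X_{\mathcal U}$, with a constant independent of $Y$.*

**Proof.** On the pairs $(v,t)$ consider the pseudometric

$$d\big((v,t),(w,s)\big)=t+s-2\min\{t,s,\tau(v,w)\}.$$

The associated metric space $A$ is separable, and each finite part of it lies in a finite weighted tree. Such a tree embeds, with distortion at most $2$, in the complete binary tree $\mathbb B_n$ of some depth $n$: enlarge and round the edge lengths, and replace vertices of high degree by small binary trees.

By [3], $\sup_nc_X(\mathbb B_n)<\infty$. Hence $A$ embeds in $X_{\mathcal U}$, with a distortion independent of $Y$. After normalization the embedding is a lift, because $d$ dominates both $|t-s|$ and $\|\xi_v(t)-\xi_w(s)\|$. **q.e.d.**

**2. The weak Szlenk index of an ultrapower.** For $A\subseteq Z$ and $\delta>0$, denote

(2D1) $s_\delta(A)=\{z\in A;\ \operatorname{diam}(A\cap V)>\delta\text{ for each weakly open }V\ni z\}$,

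(2D2) $S_Z(\delta)=$ the least $n$ with $s_\delta^n(B_Z)=\emptyset$, or $\infty$ if there is none.

The function $S_Z$ is nonincreasing. It is also submultiplicative (cf. Lancien [8]):

(2.1) $S_Z(\delta\delta')\le S_Z(\delta)S_Z(\delta')$.

Indeed, let $k=S_Z(\delta')<\infty$ and $z\in A\setminus s_\delta(A)$. Some weakly open $V\ni z$ has $A\cap V\subseteq z+\delta B_Z$, so

$$V\cap s^k_{\delta\delta'}(A)=s^k_{\delta\delta'}(A\cap V)\subseteq z+\delta s^k_{\delta'}(B_Z)=\emptyset .$$

Thus $s^k_{\delta\delta'}(A)\subseteq s_\delta(A)$, and (2.1) follows by iteration.

We want to bound $S_{X_{\mathcal U}}$ from below, under the assumption

(2H1) $2<q:=q(X)<\infty$.

The idea is that a long extremal martingale in $X^*$ grows in norm faster than any of its scalar projections. Its normalized blocks are therefore nearly weak* null.

All probability spaces in this section are finite. Let $\omega(k)$ be the supremum of $\mathbb E\|W_k\|$ over the $X^*$-valued martingales satisfying

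(2H2) $W_0=0$ and $\|W_i-W_{i-1}\|\le1$ for $1\le i\le k$.

Then $\omega$ is nondecreasing, $\omega\ge1$, and $\omega(nk)\le n\omega(k)$. Moreover,

(2.2) $\mathbb E\|W_k\|^2\le54\,\omega(k)^2$ under (2H2).

To see this, stop the martingale each time it has moved by more than $2\omega(k)$ since the previous stop. By Doob's inequality, each further stop has conditional probability at most $1/2$. So the number $h$ of stops satisfies $\mathbb P(h\ge j)\le2^{-j}$, whence $\mathbb E(h+1)^2\le6$. Since $\|W_k\|\le3\omega(k)(h+1)$, we get (2.2).

We use the following theorem of Pisier [16, Sect. 3]. Suppose that $1/2<\theta<1$, and that $(\mathbb E\|W_k\|^2)^{1/2}\le Ck^\theta$ for all $k$ and all martingales as in (2H2). Then, for each $s\in(1,1/\theta)$, the space $X^*$ has an equivalent norm with modulus of smoothness of power type $s$. By duality, $q(X)\le1/(1-\theta)$. In view of (2.2), it follows that

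(2.3) $\sup_k\omega(k)k^{-\theta}=\infty$ whenever $1/2<\theta<1-1/q$.

Call a random vector $g$ in $X^*$ *$m$-diffuse* if $\mathbb E\,g(x)^2\le\|x\|^2/m$ for all $x\in X$. For $f\in X^*$, define

(2D3) $N^m_0(f)=\|f\|,\qquad N^m_{j+1}(f)=\sup_g\mathbb E\big[N^m_j(f+g)-\tfrac14\|g\|^2\big],$

where $g$ ranges over the $m$-diffuse vectors. Since $g=0$ is allowed and $a-a^2/4\le1$,

(2.4) $\|f\|\le N^m_j(f)\le\|f\|+j$.

**Proposition 2.1.** *Under* (2H1), *if $1/2<\theta<1-1/q$, then $N^m_n(0)\ge n^{2\theta-1}/54$ for all $m\ge1$ and $n\ge2$.*

**Proof.** By (2.3) and monotonicity, the sequence $a_i=\omega(n^i)n^{-i\theta}$ is unbounded. Hence $a_{i+1}>\max(a_i,1)$ for infinitely many $i$. For the corresponding $k=n^i$,

$$\omega(nk)>n^\theta\omega(k),\qquad\omega(k)\ge\omega(nk)/n\ge k^\theta/n.$$

As $\theta>1/2$, we can take such a $k$ with $k/\omega(k)^2\le1/m$.

Choose a martingale of length $nk$ as in (2H2), with $\mathbb E\|W_{nk}\|\ge n^\theta\omega(k)$. Put

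$$\lambda=\frac{n^{\theta-1}}{27},\qquad g_j=\frac{\lambda}{\omega(k)}\big(W_{jk}-W_{(j-1)k}\big),\quad1\le j\le n.$$

Condition on the past at time $(j-1)k$. Orthogonality of scalar martingale differences shows that $g_j$ is then $m$-diffuse, and (2.2) gives $\mathbb E\|g_j\|^2\le54\lambda^2$. Applying (2D3) $n$ times,

$$N^m_n(0)\ge\mathbb E\Big\|\sum_jg_j\Big\|-\frac14\sum_j\mathbb E\|g_j\|^2\ge\lambda n^\theta-\frac{27}2n\lambda^2=\frac{n^{2\theta-1}}{54}.$$

**q.e.d.**

The next statement gives an estimate in the opposite direction.

**Proposition 2.2.** *Assume* (2H1) *and put $Z=X_{\mathcal U}$. Let $\Phi:B_Z\to[0,\infty)$ be bounded, and let $\eta>0$. Suppose that each $z\in B_Z$ has a weak neighbourhood $V$ with*

(2H3) $\Phi(z')+\|z'-z\|^2\le\Phi(z)+\eta$ *for all* $z'\in V\cap B_Z$.

*Then $\lim_{m,\mathcal U}N^m_n(0)\le\sup\Phi+n\eta$ for every $n$.*

**Proof.** The space $Z$ is reflexive. A bounded sequence $(f_m)$ in $X^*$ defines a functional $f\in Z^*$ of norm $\lim_{\mathcal U}\|f_m\|$. Put

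$$G(f)=\sup\{f(z)+\Phi(z);\ z\in B_Z\}.$$

We show by induction on $j$ that, for all such sequences,

(2.5) $\lim_{\mathcal U}N^m_j(f_m)\le G(f)+j\eta$.

For $j=0$ this holds because $\Phi\ge0$. Assume it for $j$, and put $\Lambda=\lim_{\mathcal U}N^m_{j+1}(f_m)$.

Let $F\subseteq Z$ be finite, and fix a bounded representative $(z_m)$ of each $z\in F$. For each $m$, take an $m$-diffuse $g$ such that

$$H=N^m_j(f_m+g)-\tfrac14\|g\|^2\quad\text{satisfies}\quad\mathbb EH\ge N^m_{j+1}(f_m)-1/m.$$

By (2.4), $H\le N^m_{j+1}(f_m)+j+1$ everywhere. By Chebyshev's inequality, the event

$$|g(z_m)|\le m^{-1/4}\quad\text{for all }z\in F$$

has probability tending to $1$ as $m\to\infty$. So, for large $m$, this event contains an outcome $g_m$ with

(2.6) $N^m_j(f_m+g_m)-\tfrac14\|g_m\|^2\ge N^m_{j+1}(f_m)-o(1)$.

From (2.4) and (2.6) we get $\|g_m\|^2/4-\|g_m\|\le j+o(1)$, so $(g_m)$ is bounded. It defines a functional $g_F\in Z^*$ which vanishes on $F$. Fix $\varepsilon>0$. By (2.6) and the inductive hypothesis, there is $z_F\in B_Z$ with

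(2.7) $\Lambda\le f(z_F)+g_F(z_F)-\tfrac14\|g_F\|^2+\Phi(z_F)+j\eta+\varepsilon$.

Direct the finite sets $F$ by inclusion, and let $z\in B_Z$ be a weak cluster point of the net $(z_F)$. There is a set $F$ containing $z$ such that $f(z_F)\le f(z)+\varepsilon$ and $z_F$ lies in the neighbourhood given by (2H3). Since $g_F(z)=0$,

$$g_F(z_F)-\tfrac14\|g_F\|^2=g_F(z_F-z)-\tfrac14\|g_F\|^2\le\|z_F-z\|^2 .$$

Now (2.7) and (2H3) yield $\Lambda\le f(z)+\Phi(z)+(j+1)\eta+2\varepsilon$. This proves (2.5) for $j+1$. The statement is the case $f_m=0$. **q.e.d.**

**Theorem 2.1.** *If $2<q(X)<\infty$, then*

(2.8) $S_{X_{\mathcal U}}(\delta)\ge\delta^{-q(X)}$ *for all* $\delta\in(0,1)$.

**Proof.** Put $Z=X_{\mathcal U}$, and suppose that (2.8) fails at $\delta_0$. Then $S_Z(\delta_0)\le\delta_0^{-r}$ for some $r\in(2,q)$. By (2.1) and monotonicity, there is $C$ with $S_Z(\delta)\le C\delta^{-r}$ for all $\delta\in(0,1]$.

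For $z\in B_Z$ and $j\ge0$, let $\rho_j(z)$ be the largest $k$ with $z\in s^k_{2^{-j}}(B_Z)$. By (2D1), every $z'\in B_Z$ in a suitable weak neighbourhood of $z$ satisfies

(2.9) $\rho_j(z')\le\rho_j(z)$, with strict inequality if $\|z'-z\|>2^{-j}$.

Fix an integer $J\ge1$, and put

$$\Phi=\sum_{j=0}^J4^{1-j}\rho_j,\qquad\eta=4^{-J}.$$

If $\|z'-z\|>2^{-J}$, then $2^{-j}<\|z'-z\|\le2^{1-j}$ for some $j\in\{0,\dots,J\}$. Hence (2.9) implies (2H3). As $r>2$, we also have $\sup\Phi\le C'2^{J(r-2)}$, with $C'$ independent of $J$.

For $n=\lceil2^{Jr}\rceil$, Proposition 2.2 gives

$$\lim_{m,\mathcal U}N^m_n(0)\le(C'+2)\,n^{1-2/r}.$$

Choose $\theta$ with $1-1/r<\theta<1-1/q$. Then $2\theta-1>1-2/r$, and for large $J$ we contradict Proposition 2.1. **q.e.d.**

The exponent in (2.8) cannot be raised, since an $r$-convex space $Z$ has $S_Z(\delta)=O(\delta^{-r})$. The closest earlier result known to us is that of Lancien [8], who compares uniform convexity of $X$ with the weak Szlenk index of $L_2(X)$. There the measure space supplies the weakly null directions; here they have to be found in the local structure of $X$ alone. Cutting a nearly extremal object into blocks follows the pattern of [12]. Proposition 2.2 adapts the duality between weakly null and weak* null trees of Godefroy, Kalton and Lancien [5].

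**3. Branching curves.** In this section, $Z$ is any Banach space such that, for some $q\in(2,\infty)$,

(3H1) $S_Z(\delta)\ge\delta^{-q}$ for all $\delta\in(0,1)$.

A *forest* is a countable ordered set $\Gamma$ in which the ancestors of each node form a finite chain. A *segment* is a finite chain of consecutive nodes. We consider weights $b_\nu\in[0,1]$ on $\Gamma$, and an exponent $p$, subject to

(3H2) either $1\le p<q$; or $p=q$ and all nonzero weights are equal.

**Proposition 3.1.** *Under* (3H1) *and* (3H2), *there are vectors $u_0$ and $u_\nu$ $(\nu\in\Gamma)$ in $Z$, with $\|u_0\|=4$ and $u_\nu=0$ whenever $b_\nu=0$, such that*

(3.1) $\big\|a_0u_0+\sum_\nu a_\nu u_\nu\big\|\ge\max\{|a_0|,\ \sup_\nu b_\nu|a_\nu|\}$ *for each absolutely convergent sum;*

(3.2) $\big\|\sum_{\nu\in\Sigma}u_\nu\big\|\le C_0\big(1+\sum_{\nu\in\Sigma}b_\nu^p\big)$ *for each segment $\Sigma$.*

*The constant $C_0$ depends only on $p$ and $q$.*

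**Proof.** Say that $\nu$ has *class* $n\ge0$ when $2^{-n-1}<b_\nu\le2^{-n}$. Put

$$\delta_n=2^{-1-np/q},\qquad\varepsilon_n=2^{-n(1-p/q)},\qquad h_n=\lceil\delta_n^{-q}\rceil-1\ge2^{np}.$$

By (3H1), we can fix a point $o_n\in s_{\delta_n}^{h_n}(B_Z)$. Along each branch, starting from its root, label the nodes of class $n$ cyclically by $1,2,\dots,h_n,1,2,\dots$.

Enumerate the nodes of nonzero weight so that ancestors come first. Start with any $u_0$ of norm $4$. To each node $\nu$ of class $n$ and label $i$ we assign, inductively, a point $z_\nu\in s_{\delta_n}^{h_n-i}(B_Z)$.

If $i=1$, put $z_\nu^-=o_n$. Otherwise, let $z_\nu^-$ be the point assigned to the nearest ancestor of class $n$. In both cases $z_\nu^-\in s_{\delta_n}^{h_n-i+1}(B_Z)$. So every weak neighbourhood of $z_\nu^-$ contains a point $z_\nu\in s_{\delta_n}^{h_n-i}(B_Z)$ with $\|z_\nu-z_\nu^-\|>\delta_n/2$. The vector

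$$u_\nu=16\varepsilon_n(z_\nu-z_\nu^-)$$

then has norm greater than $4\cdot2^{-n}\ge4b_\nu$, and it can be placed in any prescribed weak neighbourhood of $0$.

By Mazur's construction of basic sequences, we may therefore choose it so that $\|x\|\le(1+\eta_\nu)\|x+au_\nu\|$ for all scalars $a$ and all $x$ in the span of the earlier vectors. Here the numbers $\eta_\nu>0$ are fixed in advance, with $\prod(1+\eta_\nu)\le2$. The resulting sequence has basis constant at most $2$. Hence each term of a sum has norm at most $4$ times the norm of the sum, which gives (3.1).

Suppose a segment contains $m_n\ge1$ nodes of class $n$. They belong to at most $2+m_n/h_n$ cycles of labels. Within one cycle their vectors telescope, to a sum of norm at most $32\varepsilon_n$. Also, $1/h_n\le2^pb_\nu^p$ for $\nu$ of class $n$. Consequently

$$\Big\|\sum_{\nu\in\Sigma}u_\nu\Big\|\le64\sum_{n:\,m_n\ge1}\varepsilon_n+32\cdot2^p\sum_{\nu\in\Sigma}b_\nu^p .$$

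If $p<q$, the series $\sum\varepsilon_n$ converges. If $p=q$, at most one class occurs. This proves (3.2). **q.e.d.**

We return to the controls of Section 1. Let weights $b_Q(v)\in[0,1]$ be given, for each control $v$ and each dyadic $Q\subseteq[0,\infty)$. Assume (3H2) for them, together with

(3H3) $b_Q(v)$ depends only on $Q$ and on the restriction of $v$ to $(-\infty,e(Q))$;

(3H4) $\sum_{Q\subseteq I}|Q|\,b_Q(v)^p\le A|I|$ for all $v$ and all dyadic $I\subseteq[0,\infty)$;

(3H5) for all $v$ and $t$, the intervals $Q\subseteq[0,t]$ with $b_Q(v)\ne0$ have a finite sum of lengths.

Call $Q$ *admissible* for $(v,w,t)$ when

(3D1) $\tau(v,w)<e(Q)\le t-|Q|$.

**Theorem 3.1.** *Under* (3H1)–(3H5), *there are curves $\zeta_v$ in $Z$ which satisfy* (1H1) *and* (1H2), *with $L$ depending only on $p$ and $q$, and such that*

(3.3) $\|\zeta_v(t)-\zeta_w(t)\|\ge e^{-2A}|Q|\,b_Q(v)$ *whenever $Q$ is admissible for $(v,w,t)$.*

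**Proof.** Let $\nu(Q,v)$ be the pair formed by $Q$ and the restriction of $v$ to $(-\infty,e(Q))$. Give it the weight $b_Q(v)$. Declare $\nu(R,v)$ to be an ancestor of $\nu(Q,v)$ when $R^+\supsetneq Q^+$. In that case $|R|\le e(R)\le e(Q)$, so the order is well defined and yields a forest. Take the vectors of Proposition 3.1 for it.

For $s\in Q^+$, put

$$\sigma_Q(v,s)=\sum\{b_R(v)^p;\ s\in R^+\subseteq Q^+\},$$

and define

(3D2) $\displaystyle\zeta_v(t)=tu_0+\sum_Q\Big(\int_{Q^+\cap[0,t]}e^{-\sigma_Q(v,s)}\,ds\Big)u_{\nu(Q,v)}.$

The vectors $u_\nu$ are bounded, by (3.2). So the series converges absolutely, by (3H5). By (3H3), it depends only on the values of $v$ before $t$. The coefficient of $u_0$ gives (1H2), through (3.1).

Next we bound the speed. The nodes $\nu(Q,v)$ with $s\in Q^+$ form a branch $\nu_1,\nu_2,\dots$, listed by decreasing $|Q|$. For almost every $s$, only finitely many of them have nonzero weight, by (3H5). Put

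$$\lambda_0=0,\qquad\lambda_i=\exp\Big(-\sum_{l\ge i}b_{\nu_l}^p\Big),\quad i\ge1.$$

This sequence is nondecreasing and bounded by $1$. Abel summation and (3.2) give

$$\Big\|\sum_i\lambda_iu_{\nu_i}\Big\|=\Big\|\sum_i(\lambda_i-\lambda_{i-1})\sum_{l\ge i}u_{\nu_l}\Big\|\le C_0\sum_i(\lambda_i-\lambda_{i-1})\Big(1+\log\frac1{\lambda_i}\Big).$$

The last sum is at most $\int_0^1(1+\log(1/\lambda))\,d\lambda=2$. Thus $\zeta_v$ is the integral of a function bounded by $4+2C_0$, and (1H1) follows.

Finally, let $Q$ be admissible for $(v,w,t)$. Each $R$ with $R^+\subseteq Q^+$ lies in $Q$ or in $Q^+$. By (3H4), the mean of $\sigma_Q(v,\cdot)$ over $Q^+$ is therefore at most $2A$. Since $Q^+\subseteq[0,t]$, Jensen's inequality shows that the coefficient of $u_{\nu(Q,v)}$ in $\zeta_v(t)$ is at least $e^{-2A}|Q|$. This node does not occur in $\zeta_w(t)$, because $\tau(v,w)<e(Q)$. Now (3.1) gives (3.3). **q.e.d.**

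Giving new coordinates to each new branch is the device behind the embeddings of trees into $\ell_p$ of Bourgain [3], Matoušek [11], and Lee, Naor and Peres [9]. The exponential factor in (3D2), which turns a Carleson condition into a uniform bound, is borrowed from Jones [7]. Its monotonicity along a branch is what lets us work without any unconditionality in $Z$.

**4. A Carleson estimate.** The weights will come from the geometry of the target. Suppose that the norm of $Y$ satisfies (0D2). Let $v_Q$ be the mean of the control $v$ over $Q$, and define its *oscillation* at $Q$ by

(4D1) $\Delta_Q(v)=\frac12\max\{\|v_Q-v_R\|;\ R\text{ is }Q^-\text{ or a half of }Q\}\in[0,1]$.

**Proposition 4.1.** *There is a constant $A$, depending only on $r$ and $\kappa$, such that*

(4.1) $\sum_{Q\subseteq I}|Q|\,\Delta_Q(v)^r\le A|I|$ *for every control $v$ and every dyadic interval $I$.*

**Proof.** If $R$ is a half of $Q$, put $d_R=v_R-v_Q$. Apply (0D2) to the means over the two halves of $Q$, multiply by $|Q|$, and sum over $Q\subseteq I$. The sum telescopes to

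(4.2) $\kappa\sum_{R\subsetneq I}|R|\,\|d_R\|^r\le|I|$.

This accounts for the halves in (4D1), so it remains to treat $Q^-$. The intervals $Q\subseteq I$ which share their left endpoint with $I$ contribute at most $2|I|$ to (4.1).

For any other $Q\subseteq I$, let $s$ be its left endpoint. It is the midpoint of the smallest dyadic interval containing $Q^-\cup Q$, and that interval lies in $I$. Comparing both means with the mean over that interval, we get

$$\|v_Q-v_{Q^-}\|\le\sum_{R\in\mathcal R(Q)}\|d_R\|,$$

where $\mathcal R(Q)$ consists of the dyadic $R\subsetneq I$ which have $s$ as an endpoint and satisfy $|R|\ge|Q|$. There are at most two such $R$ of each length. By Hölder's inequality,

$$|Q|\,\|v_Q-v_{Q^-}\|^r\le C_r\sum_{R\in\mathcal R(Q)}|Q|^{1/2}|R|^{1/2}\|d_R\|^r .$$

A given $R$ belongs to $\mathcal R(Q)$ for at most two intervals $Q$ of each length not exceeding $|R|$. Summing over $Q$ therefore gives at most a constant times $\sum_{R\subsetneq I}|R|\,\|d_R\|^r$, and (4.2) applies. **q.e.d.**

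Inequality (4.2) is Pisier's martingale estimate [16], and (4.1) is a dyadic estimate of the type introduced by Dorronsoro [4]. The next statement shows that two trajectories can separate only if one of them oscillates on an admissible interval.

**Proposition 4.2.** *Let $0<\theta<1$ and $\eta\ge0$. Suppose that*

(4H1) $|Q|\,\Delta_Q(u)^\theta\le\eta$ *for $u\in\{v,w\}$ and all $Q$ admissible for $(v,w,t)$.*

*Then $\|\xi_v(t)-\xi_w(t)\|\le C_\theta\eta$, where $C_\theta$ depends only on $\theta$.*

**Proof.** We may assume that $t>\tau=\tau(v,w)$. Take the integer $k$ with $2^{k+1}\le t-\tau<2^{k+2}$. For $j\le k$, let $t_j$ be the multiple of $2^j$ in $(t-2^{j+1},\,t-2^j]$. Let $t_{k+1}$ be the largest multiple of $2^k$ not exceeding $\tau$.

For each $j\le k$, the interval $[t_{j+1},t_j)$ is a union of one, two or three dyadic intervals of length $2^j$, all of them admissible. So $[t_{k+1},t)$ is tiled by consecutive admissible intervals $Q_1,Q_2,\dots$. The controls $v$ and $w$ have a common mean $a$ over $Q_1^-$.

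Let $u\in\{v,w\}$. For $i\ge2$, the interval $Q_i^-$ is either $Q_{i-1}$ or the right half of $Q_{i-1}$. Hence

$$\|u_{Q_i}-a\|\le4\sum_{l\le i}\Delta_{Q_l}(u).$$

Since $\sum_{i\ge l}|Q_i|\le6|Q_l|$, condition (4H1) gives

$$\Big\|\int_{t_{k+1}}^t(u(s)-a)\,ds\Big\|\le24\sum_l|Q_l|\,\Delta_{Q_l}(u)\le72\sum_{j\in\mathbb Z}2^j\min\{1,(2^{-j}\eta)^{1/\theta}\}.$$

As $1/\theta>1$, the last sum is at most a constant times $\eta$. Subtract the integrals for $v$ and $w$, and use $\xi_v(t_{k+1})=\xi_w(t_{k+1})$. **q.e.d.**

**5. Main result (exact and almost solutions).** Sections 3 and 4 combine as follows.

**Theorem 5.1.** *Let $Z$ satisfy* (3H1). *Let $Y$ be separable, with a norm satisfying* (0D2) *for some $r<q$. Then $Y$ has a lift in $Z$, with a constant depending only on $q$, $r$ and $\kappa$. In particular, $Y\preceq Z$.*

**Proof.** Put $p=(r+q)/2$, $\theta=r/p$ and $b_Q(v)=\Delta_Q(v)^\theta$. Conditions (3H2) and (3H3) are clear, and (3H4) is Proposition 4.1. If $v$ is constant on the dyadic intervals of length $h$ and $|Q|\le h$, then $\Delta_Q(v)=0$ unless the left endpoint of $Q$ is a multiple of $h$. This gives (3H5).

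Take the curves of Theorem 3.1. Applying (3.3) to both $(v,w)$ and $(w,v)$, we obtain (4H1) with $\eta=e^{2A}\|\zeta_v(t)-\zeta_w(t)\|$. Proposition 4.2 then gives (1H3), and Proposition 1.1 gives $Y\preceq Z$. **q.e.d.**

Theorem 2.1 now removes every structural assumption on the domain.

**Theorem 5.2.** *Let $X$ and $Y$ be Banach spaces, with $Y$ separable. Each of the following statements implies the next.*

(i) *Either $q(Y)<q(X)$, or $q(X)=\infty$.*

(ii) *There is $\gamma>0$ with the following property. For each finite dimensional subspace $E\subseteq Y$ and each $\rho>0$, there are a nonempty closed set $M\subseteq X$ and a $1$-Lipschitz map $T:M\to E$ such that, for all $x\in M$ and $y\in E$, some $x'\in M$ satisfies*

(5.1) $\|Tx'-y\|\le\rho,\qquad\|x'-x\|\le\gamma\|Tx-y\|$.

(iii) *$Y$ is a Lipschitz quotient of a closed subset of $X_{\mathcal U}$.*

(iv) *$q(Y)\le q(X)$.*

*In particular, the four statements are equivalent whenever $q(X)\ne q(Y)$.*

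**Proof.** (i)$\Rightarrow$(ii). The subspaces $E$ have lifts in $X_{\mathcal U}$ with a common constant $L$. If $q(X)=\infty$, this is Proposition 1.2. Otherwise $2\le q(Y)<q(X)<\infty$. We may then renorm $Y$ so that (0D2) holds with some $r<q(X)$, and apply Theorems 2.1 and 5.1 to $E$.

Fix $E$ and its lift. Choose a finite set $D_0\subseteq D$ which contains $0$ and comes within $1/2$ of every point of $B_E$. Let $M_1$ consist of the points $\zeta_v(t)$, where $t\ge0$ is an integer and $v$ is a $D_0$-valued control constant on each interval $[i,i+1)$. By (1H1) and (1H2), bounded subsets of $M_1$ are finite. By (1.1), the map $T\zeta_v(t)=\xi_v(t)$ is $(L^3+2L)$-Lipschitz on $M_1$.

Let $x\in M_1$, $y\in E$ and $R=\|Tx-y\|$. If $R\le1$, take $x'=x$. Otherwise, continue the control for one unit of time with a value within $1/2$ of $(y-Tx)/R$. This lowers the residual by at least $1/2$. After at most $2R$ such steps we reach $x'\in M_1$ with

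$$\|Tx'-y\|\le1,\qquad\|x'-x\|\le2LR.$$

We now use Ostrovskii's theorem [15], in the form recorded in [14]: if all bounded subsets of a metric space $A$ are finite, then $c_X(A)\le K\sup_Fc_X(F)$, where $F$ ranges over the finite subsets of $A$ and $K$ is an absolute constant. Since $M_1\subseteq X_{\mathcal U}$, it embeds in $X$ with distortion at most $2K$. The image is closed, because its bounded subsets are finite.

Transfer $T$ to this image, and dilate the image so that $T$ becomes $1$-Lipschitz. This gives (5.1) for $\rho=1$, with $\gamma$ independent of $E$. For general $\rho$, replace $M$ by $\rho M$ and $T$ by $x\mapsto\rho T(x/\rho)$.

(ii)$\Rightarrow$(iii). Take increasing finite dimensional subspaces $E_m$ with dense union in $Y$. Let $(M_m,T_m)$ correspond to $E_m$ and $\rho=1/m$. By (5.1) and a translation of $M_m$, we may assume that $0\in M_m$ and $\|T_m0\|\le1/m$.

The ultraproduct of the sets $M_m$ is a closed subset of $X_{\mathcal U}$. On it, the maps $T_m$ induce a $1$-Lipschitz map $T$ into $Y_{\mathcal U}\supseteq Y$. The set $M=T^{-1}(Y)$ is closed and contains $0$. Given $x=(x_m)\in M$ and $y\in Y$, choose $y_m\in E_m$ converging to $y$, and apply (5.1) to $x_m$ and $y_m$. The resulting sequence $(x_m')$ is bounded, and it represents a point $x'\in M$ as in (0D1).

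(iii)$\Rightarrow$(iv). This step is due to Mendel and Naor [13, Theorems 1.3 and 1.4]. They prove that a Banach space is $r$-convex if and only if it is Markov $r$-convex, and that Markov $r$-convexity, which passes to subsets, also passes to Lipschitz quotients. If $X$ is $r$-convex, so is $X_{\mathcal U}$, and hence so is $Y$. **q.e.d.**

**Corollary 5.1.** *For every infinite dimensional Banach space $X$,*

(5.2) $q(X)=\sup\{p\in[2,\infty);\ \ell_p\text{ is a Lipschitz quotient of a closed subset of }X_{\mathcal U}\}$.

**Proof.** By Dvoretzky's theorem, $X_{\mathcal U}$ contains $\ell_2$. Since $q(\ell_p)=p$ for $p\ge2$, Theorem 5.2 gives the rest. **q.e.d.**

The systems obtained here need not come from any linear surjection. Suppose, for instance, that $X$ has type $2$ and $q(X)>2$, and take $Y=\ell_{3/2}$. Then $Y\preceq X_{\mathcal U}$. However, type $2$ passes to ultrapowers and linear quotients, and $Y$ does not have it. So no bounded linear operator on $X_{\mathcal U}$ maps any cone onto $Y$: the solvability hypothesis of [18, Theorem 3.1] holds, while conical surjectivity in the sense of [18, Sect. 2] is impossible.

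The ultrapower in (iii) cannot in general be replaced by $X$, because there are also asymptotic obstructions; see Lima and Randrianarivony [10] and Baudier and Gartland [2]. They exclude, for example, the pair $X=(\sum_n\ell_4^n)_{\ell_2}$, $Y=\ell_3$.

Our argument does not decide the case $q(X)=q(Y)<\infty$, since Proposition 4.2 needs $\theta<1$. In particular, we do not know whether a finite supremum in (5.2) is always attained.

**6. Distortion of trees.** Bourgain [3] proved that $X$ is superreflexive exactly when $c_X(\mathbb B_n)\to\infty$. More precisely (see also [9]),

(6.1) if $X$ is $r$-convex, then $c_X(\mathbb B_n)\ge c(\log n)^{1/r}$ for some $c>0$ and all $n$.

Matching upper bounds are known in $\ell_p$ [3, 11]. Through the Maurey–Pisier theorem, they give an upper bound in any infinite dimensional $X$, but its exponent is governed by the cotype index. Theorem 2.1 closes the gap between the two exponents.

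**Theorem 6.1.** *For every infinite dimensional Banach space $X$ there is a constant $C$ such that*

(6.2) $c_X(\mathbb B_n)\le C(\log n)^{1/q(X)}$ *for all* $n\ge2$.

*Consequently,*

(6.3) $\displaystyle\lim_{n\to\infty}\frac{\log c_X(\mathbb B_n)}{\log\log n}=\frac1{q(X)}.$

**Proof.** For $q(X)=\infty$, (6.2) is Bourgain's theorem. For $q(X)=2$, it follows from his embedding into $\ell_2$ and Dvoretzky's theorem. So let $2<q=q(X)<\infty$. By Theorem 2.1, the space $Z=X_{\mathcal U}$ satisfies (3H1).

Use real valued controls, with $\pm1\in D$. Put $b=(2+\log_2n)^{-1/q}$. Let $b_Q(v)=b$ when $1/2\le|Q|\le n$, and $b_Q(v)=0$ otherwise. Theorem 3.1 applies, with $p=q$ and $A=1$.

A vertex of $\mathbb B_n$ is a sequence of signs of some length $t\le n$. Let $v$ be the control which equals the $i$-th sign on $[i-1,i)$ and vanishes elsewhere. Send the vertex to $\zeta_v(t)$.

Consider two vertices $(v,t)$ and $(w,s)$, with $s\le t$, whose last common ancestor has depth $h$. Their distance in the tree is $(t-s)+2(s-h)$. By (1H1), the number $\eta=\|\zeta_v(t)-\zeta_w(s)\|$ is at most $L$ times this distance. In the other direction, (1H1) and (1H2) give

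$$t-s\le L\eta,\qquad\|\zeta_v(s)-\zeta_w(s)\|\le(1+L^2)\eta .$$

If $h<s$, then $\tau(v,w)=h$. Take $k\ge-1$ with $2^{k+1}\le s-h<2^{k+2}$. The dyadic interval of length $2^k$ containing $h$ is admissible for $(v,w,s)$. So (3.3) yields

$$e^{-2}\,b\,(s-h)/4\le(1+L^2)\eta .$$

The embedding therefore has distortion at most $C/b$, with $C$ depending only on $q$. Since $\mathbb B_n$ is finite, $c_X(\mathbb B_n)=c_Z(\mathbb B_n)$, and (6.2) follows. Together with (6.1), it gives (6.3). **q.e.d.**

Thus binary trees determine the convexity index of an infinite dimensional space. In particular, (6.1) has a converse up to the endpoint: if $c_X(\mathbb B_n)\ge c(\log n)^{1/r}$ for infinitely many $n$, then $q(X)\le r$.

For arbitrary trees, the main result gives a comparison between different spaces.

**Theorem 6.2.** *Let $Y$ be separable, with $q(Y)<q(X)$. There is a constant $C$ such that $c_X(A)\le C\,c_Y(A)$ for every finite weighted tree $A$.*

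**Proof.** By Theorem 5.2, there is a regular system $(M,T)$ from $X_{\mathcal U}$ onto $Y$; let $\gamma$ be its constant in (0D1). Let $f:A\to Y$ be noncontracting and $K$-Lipschitz. Starting from a root, apply (0D1) along each edge. This produces a map $g:A\to M$ with $T\circ g=f$, which stretches each edge by a factor of at most $\gamma K$. Hence $g$ is $\gamma K$-Lipschitz. On the other hand,

$$d(a,a')\le\|f(a)-f(a')\|\le\operatorname{Lip}(T)\,\|g(a)-g(a')\|,\quad a,a'\in A.$$

So $c_X(A)=c_{X_{\mathcal U}}(A)\le\gamma\operatorname{Lip}(T)K$. **q.e.d.**

The distortion of a weighted tree in $L_p$, $1<p<\infty$, was computed up to constants by Lee, Naor and Peres [9]. By Theorem 6.2, their upper bound for a given $p\ge2$ holds, up to a constant, in every Banach space $X$ with $q(X)>p$, whether or not $X$ contains the spaces $\ell_p^n$ uniformly.
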